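# A Scale-Sensitive Interpolation Dimension for Bayes Risk in Supervised Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** The interpolation dimension of Nokleby, Beirami, and Calderbank counts the exact evaluations that determine a random regression function. We ask how many exact evaluations determine it only to within a tolerance $D$, and whether this number, $d_I(D)$, governs learning from ordinary labels. For unrestricted families it does not, because one real number can encode an entire classifier. We show that it does for binary classifiers whose logit is a polynomial in Gaussian parameters, a class that includes polynomial networks of any width and low-rank matrix and tensor models. Up to constant factors in the bounds and in the tolerance, the Bayes sample complexity under the least favorable input distribution is $d_I(D)/D^2$, and the rate-distortion function is $\int_D^\infty d_I(t)\,dt/t$. Both statements hold for every $L_p$ loss with $1\le p\le2$. The constants depend on the model only through the degree and second moment of the logit, and there are no logarithmic factors. The main tool is a formula for the entropy of an interpolation set whose error is linear in the size of the set, however many parameters the model has.

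## I. Introduction

In supervised learning, a machine observes the regression function only through labels, each of which is a single coin flip. One can imagine a better-informed machine that is told the exact class probabilities at a number of points. Comparing the two machines separates the complexity of the model from the cost of the label noise.

The second machine appears in the rate-distortion framework of Nokleby, Beirami, and Calderbank [1]. Their *interpolation dimension* is the number of exact evaluations needed to reconstruct the regression function. They propose it as a Bayesian counterpart of the Vapnik-Chervonenkis (VC) dimension and use it to bound the rate-distortion function and the Bayes risk. Exact reconstruction, however, counts every degree of freedom, including those that barely move the class probabilities. The interpolation dimension of a wide model can therefore be enormous even when the model is easy to learn.

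Worst-case learning theory met a similar difficulty by introducing a scale into its dimensions [2], [3]. In this paper we do the same for the interpolation dimension. Let $d_I(D)$ be the number of exact evaluations needed to reconstruct the regression function to within $D$. *Does $d_I(D)$ determine how many labels are needed to learn the function, and how many nats are needed to describe it?*

The answer is not automatic, since an exact evaluation carries infinitely many nats. Our main result is that the answer is yes when the logit is a polynomial in Gaussian parameters. For these families, at tolerance $D$, one exact evaluation is worth on the order of $1/D^2$ labels, regardless of the size of the model.

Later work has applied information-theoretic methods to the minimum excess risk [4], [5] and to realizable models [6]. The information in the training set is commonly evaluated with the Clarke-Barron formula [7], which is asymptotic and requires a non-singular Fisher information matrix. Non-asymptotic upper bounds use the Fisher information averaged over the prior [8]. Haussler and Opper [9] give two-sided bounds in terms of Laplace transforms of the prior, which we use and evaluate.

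Less is known about exact observations. For linear Gaussian models they belong to classical average-case analysis [10], and for memoryless sources they are governed asymptotically by the information dimension [11]. For general priors, the measurement bounds of Jalal et al. [12] are tight up to the logarithm of the signal-to-noise ratio, so their converse vanishes for exact measurements. Zhao and Zhu [13] compare exact probabilities with labels in a minimax setting for unstructured classifiers. To our knowledge, no characterization within constant factors has been published for a general class of nonlinear models.

The paper is organized as follows. Section II defines the model and $d_I(D)$, and Section III states the main results. Section IV derives them from expressions for the entropy of an interpolation set and the information in a training set, both valid in every dimension. Section V gives two case studies, and Section VI concludes. The longer proofs are in the appendices.

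**Notation:** Logarithms are natural. We write $H$, $h$, and $I$ for entropy, differential entropy, and mutual information, and $H_2$ for the binary entropy function. The identity matrix is $\mathbf I$, the standard Gaussian measure is $\gamma$, and $\sigma(u)=1/(1+e^{-u})$. For weights $\nu\in\mathbb R_+^{\mathcal X}$, let $|\nu|=\sum_x\nu_x$ and $\|g\|_\nu^2=\sum_x\nu_xg(x)^2$. The principal submatrix of $L$ indexed by $S$ is $L_S$, and empty determinants equal one. For a map $F$ with Jacobian matrix $\nabla F$, let $J_F=\det(\nabla F\,\nabla F^T)^{1/2}$.

## II. Problem Statement

Let the data point $X$ have distribution $\mu$ on a finite alphabet $\mathcal X$ of arbitrary size. Let $\theta\sim\mathcal N(0,\mathbf I_k)$ be independent of $X$. The label is binary, with regression function
$$W(x)=\Pr(Y=1\mid x,\theta)=\sigma(f(x,\theta)).\tag{1}$$
We suppose that, for every $x$, the logit $f(x,\cdot)$ is a polynomial of degree at most $m\ge1$ and that $E[f(x,\theta)^2]\le B^2$. The dependence on $x$ is arbitrary, and $\theta$ need not be identifiable.

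The training set $Z^n$ consists of $n$ pairs $(X_i,Y_i)$, i.i.d. given $\theta$. For an estimate $\hat W:\mathcal X\to[0,1]$, let $U=W-\hat W$. The risk and rate-distortion function below are those of [1], apart from a factor $2^{1/p}$ in the loss.

**Definition 1.** The *Bayes risk* $\mathcal L_p(n,\mu)$ is the infimum of $(E|U(X)|^p)^{1/p}$ over learning rules based on $Z^n$. The *sample complexity* $n_p(D)$ is the least $n\ge0$ such that $\mathcal L_p(n,\mu)\le D$ for every $\mu$.

**Definition 2.** The *rate-distortion function* $R_p^{\mathcal X}(D)$ is the infimum of $I(W;\hat W)$ over channels $p(\hat W|W)$ with $\max_xE|U(x)|^p\le D^p$.

We now relax the notion of a sufficient interpolation set. Let $W(S)=(W(x))_{x\in S}$.

**Definition 3.** A set $S\subset\mathcal X$ is *$(D,\delta)$-sufficient* for $\mu$ if some measurable function $\hat W$ of $W(S)$ satisfies
$$\Pr\big(|W(X)-\hat W(X)|>D\big)\le\delta,\tag{2}$$
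where the probability is over $\theta$ and $X\sim\mu$. The *interpolation dimension at scale $D$*, denoted $d_I(D)$, is the least $r\ge0$ such that every $\mu$ has a $(D,\delta)$-sufficient set with at most $r$ points.

We hold $\delta$ fixed and suppress it. The definition places no limit on precision and no stability requirement on the reconstruction.

Throughout, $c$ and $C$ are positive constants that depend only on $m$, $B$, and $\delta$, and may change between occurrences. The constant $C_m$ depends only on $m$.

We use the following standard Gaussian inequalities [14].

- *Poincaré inequality:* $\mathrm{Var}\,g(\theta)\le E|\nabla g(\theta)|^2$.
- *Moment comparison:* a scalar or vector polynomial $g$ of degree at most $m$ satisfies $\|g\|_q\le(q-1)^{m/2}\|g\|_2$ for $q\ge2$.
- *Hypercontractivity and strong data processing:* if $\vartheta,\vartheta'$ are jointly Gaussian standard vectors with cross-covariance $\rho\mathbf I$, then $\Pr(\vartheta,\vartheta'\in\mathcal B)\le\gamma(\mathcal B)^{2/(1+|\rho|)}$. Also, $I(\xi;\vartheta')\le\rho^2I(\xi;\vartheta)$ for every Markov chain $\xi\to\vartheta\to\vartheta'$.

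## III. Main Results

### A. Bounds involving $d_I(D)$

The first result answers the question of the introduction.

**Theorem 1.** *There is a $\delta_0>0$, depending only on $m$, such that the following holds for each fixed $\delta\in(0,\delta_0]$. For all $1\le p\le2$ and $0<D\le1$,*
$$c\,\frac{d_I(CD)}{D^2}\le n_p(D)\le C\,\frac{d_I(cD)}{D^2},\tag{3}$$
$$c\int_{CD}^\infty d_I(t)\,\frac{dt}{t}\le R_p^{\mathcal X}(D)\le2\int_{cD}^\infty d_I(t)\,\frac{dt}{t}.\tag{4}$$

The proof is given in Section IV-E. Equation (3) has the form of the familiar VC sample complexity, with $d_I(D)$ in place of the VC dimension. Equation (4) refines the expression $d_I\log(1/D)$ of [1]: each halving of the tolerance costs a constant number of nats for every evaluation needed at that scale.

### B. Bounds for a fixed input distribution

The passage from exact evaluations to labels also holds for each $\mu$ separately, and for more general observations.

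**Theorem 2.** *Fix $\mu$. Let $T(\theta)$ consist of $r$ polynomials of degree at most $m$, and suppose that some function $\hat W$ of $T(\theta)$ has $E|U(X)|^2\le D^2$. Then, for every $n\ge1$,*
$$\mathcal L_2(n,\mu)^2\le C\left(\frac rn+D^2\right).\tag{5}$$

The components of $T$ may be logits at chosen points, linear functionals of the logit, or individual weights. Whenever $r$ such numbers approximately determine the classifier, even through a discontinuous reconstruction, the posterior mean learns as though the model had $r$ parameters. The learning machine does not need to know $T$.

## IV. Sample Complexity Bounds

The framework of [1] calls for two quantities, $h(W(S))$ and $I(Z^n;\theta)$. We evaluate both and then compare exact evaluations with labels.

### A. An Expression for $h(W(S))$

When $W(S)$ is a smooth invertible function of $\theta$, its entropy follows from a change of variables. Approximate interpolation involves sets far too small to determine $\theta$. The change-of-variables formula nevertheless survives, with a bounded error per point.

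**Theorem 3.** *Let $F:\mathbb R^k\to\mathbb R^r$ be a polynomial map of degree at most $m$ with $J_F\not\equiv0$. Then*
$$-r\left(\tfrac12+\log m\right)\le h(F(\theta))-E[\log J_F(\theta)]-\frac r2\log(2\pi e)\le5mr.\tag{6}$$

See Appendix A for the proof. Applying $\sigma$ coordinatewise changes the entropy and the expected log-Jacobian by the same amount, so (6) also holds for $W(S)$.

The lower bound is a counting argument on a random sphere, in the manner of Kane's bound on Gaussian surface area [15]. Dimension-free anti-concentration estimates, such as those of Kosov and Zhukova [16], also control entropy from below.

The upper bound is the essential part. Informally, it says that a typical level set of $F$ is large, which can fail for general continuous maps [17]. We run a Brownian motion along the *complex* level set. The idea of confining a martingale to a complex fiber is Klartag's [18], and the heat kernel comparison is due to Cheng, Li, and Yau [19].

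### B. An Expression for $I(Z^n;\theta)$

Let $a_x=\nabla_\theta f(x,\theta)$. For weights $\nu$, define
$$\Gamma_\nu=\sum_x\nu_xa_xa_x^T,\qquad \ell_x=a_x^T(\mathbf I+\Gamma_\nu)^{-1}a_x,\qquad\bar\ell_x=E[\ell_x],$$
$$\Phi(\nu)=\tfrac12E\log\det(\mathbf I+\Gamma_\nu),\qquad d(\nu)=\sum_x\nu_x\bar\ell_x=E\,\mathrm{tr}\,\Gamma_\nu(\mathbf I+\Gamma_\nu)^{-1}.$$
The quantity $d(\nu)$ is the expected effective number of parameters [20] of the model linearized at $\theta$.

For $D>0$, fix a maximizer $\nu_D$ of $\Phi(\nu)-D^2|\nu|/2$. Let $\Psi(D)$ be the maximum, and let $\Delta(D)=d(\nu_D)$. The next lemma collects their properties, which are of the kind familiar from optimal design [21].

**Lemma 1.** *For $\nu=\nu_D$ we have $\bar\ell_x\le D^2$, with equality when $\nu_x>0$. Hence $\Delta(D)=D^2|\nu_D|$. For every $\nu$ and $t>0$,*
$$\tfrac12d(\nu)\log t\le\Phi(t\nu)-\Phi(\nu)\le\tfrac12d(\nu)(t-1),\tag{7}$$
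$$d(\nu)\le\Delta(D)+D^2|\nu|,\qquad\Psi(D)=\int_D^\infty\Delta(t)\,\frac{dt}t.\tag{8}$$

The proof is in Appendix E. We next bound the information in any estimate of $W$. As in [1], we sample the regression function on a set, but here the set is random and depends on $\theta$.

**Proposition 1.** *For every $\nu$, every $\lambda>0$, and every $\hat W$ jointly distributed with $\theta$,*
$$I(\theta;\hat W)+2\lambda\sum_x\nu_x\bar\ell_x^{1/2}E|U(x)|\ge\Phi(\nu)+(\log\lambda-C)\,d(\nu).\tag{9}$$

For a matching upper bound, let $\theta'$ be an independent copy of $\theta$, with logit $f'$ and regression function $W'$, and let $E'$ average over $\theta'$. Define
$$\Lambda_f(\nu)=-E\log E'\exp(-\|f-f'\|_\nu^2),$$
and define $\Lambda_W$ in the same way.

**Proposition 2.** *For every $\nu$,*
$$\Phi(c\nu)\le\inf_{\hat W}\left\{I(\theta;\hat W)+E\|U\|_\nu^2\right\}\le\Lambda_W(\nu)\le\Lambda_f(\nu)\le\Phi(C\nu).\tag{10}$$

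These propositions are proved in Appendices B and C. To apply them to data, we use [9, Theorem 1]: an observation $V$ with conditional distribution $P_\theta$ satisfies
$$-E\log E'\int\sqrt{dP_\theta\,dP_{\theta'}}\le I(\theta;V)\le-E\log E'e^{-\mathrm{KL}(P_\theta\|P_{\theta'})}.\tag{11}$$

**Theorem 4.** *For every $\mu$ and $n\ge1$,*
$$\Phi(cn\mu)\le I(Z^n;\theta)\le\Phi(Cn\mu),\qquad c\,\frac{d(n\mu)}n\le\mathcal L_2(n,\mu)^2\le C\,\frac{d(n\mu)}n.\tag{12}$$

*Proof.* For one sample, the affinity in (11) is at most $1-\|W-W'\|_\mu^2/2$, and the divergence is at most $\|f-f'\|_\mu^2/8$. Thus $I_n=I(Z^n;\theta)$ lies between $\Lambda_W(n\mu/2)$ and $\Lambda_f(n\mu/8)$, and (10) gives the first claim.

Put $d=d(n\mu)$. By (7) and data processing, every learning rule has $I(\theta;\hat W)\le\Phi(n\mu)+Cd$. Take $\lambda$ to be a large constant in (9). The Cauchy-Schwarz inequality gives $(d\,nE\|U\|_\mu^2)^{1/2}\ge cd$, which is the lower bound on the risk.

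The increments $I_{n+1}-I_n$ are non-increasing, and Pinsker's inequality gives $I_{n+1}-I_n\ge2\mathcal L_2(n,\mu)^2$. Therefore, by (7),
$$n\mathcal L_2(n,\mu)^2\le I_{n+1}-I_{\lceil n/2\rceil}\le\Phi(Cn\mu)-\Phi(cn\mu)\le Cd.\qquad\blacksquare$$

### C. A Converse for Exact Evaluations

The data-processing inequality gives no useful bound for exact observations, whose mutual information with $\theta$ is infinite. Theorem 3 takes its place.

**Proposition 3.** *There are $\delta_0=\delta_0(m)>0$ and $\kappa=\kappa(m,B)>0$ with the following property. Suppose $d(\nu)>0$, and let $T$ consist of $r\le d(\nu)/2$ polynomials of degree at most $m$. Then every function $\hat W$ of $T(\theta)$ satisfies*
$$\sum_x\nu_x\bar\ell_x\Pr\left(|U(x)|>\kappa\bar\ell_x^{1/2}\right)>\delta_0\,d(\nu).\tag{13}$$

See Appendix B for the proof.

### D. Achievability

**Proposition 4.** *For every $D>0$, $d_I(CD)\le C\Delta(D)$.*

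The proof is in Appendix D. It draws the interpolation points i.i.d. from $\mu$, so random points attain the order of $d_I$. The argument adapts sample compression [22]: a small subset of the evaluations carries nearly all of the information in the whole set.

### E. Proofs of the Main Results

*Proof of Theorem 1.* If $\Delta(D)>0$, let $\mu_D=\nu_D/|\nu_D|$. Apply Proposition 3 to $\nu_D$ and the logits on $S$. By Lemma 1, no set of at most $\Delta(D)/2$ points is $(\kappa D,\delta)$-sufficient for $\mu_D$. Together with Proposition 4, this gives, for all $D>0$,
$$c\,d_I(CD)\le\Delta(D)\le2\,d_I(\kappa D).\tag{14}$$
It suffices to prove the upper bounds for $p=2$ and the lower bounds for $p=1$.

**Sample complexity:** If $\Delta(D)=0$, then $\nu_D=0$ and $E|a_x|^2\le D^2$ for all $x$. The Poincaré inequality gives $n_2(D)=0$.

Otherwise, (8) and (12) give $n_2(CD)\le\lceil\Delta(D)/D^2\rceil$. By (14), this is at most $3d_I(\kappa D)/D^2$ for $D\le1$.

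For the converse, take $\mu=\mu_D$ and $n\le|\nu_D|$. Every rule has $I(\theta;\hat W)\le\Phi(\nu_D)+C\Delta(D)$, so (9) yields
$$2\lambda D|\nu_D|\,E|U(X)|\ge(\log\lambda-C)D^2|\nu_D|.$$
A large constant $\lambda$ gives $\mathcal L_1(n,\mu_D)>cD$. Hence $n_1(cD)\ge\Delta(D)/D^2$. Applying (14) and rescaling $D$ proves (3).

**Rate-distortion function:** Suppose $\max_xE|U(x)|\le D/(2\lambda)$. Then (9) gives
$$I(W;\hat W)\ge\Phi(\nu_D)+(\log\lambda-C-1)\Delta(D),$$
so $R_1^{\mathcal X}(cD)\ge\Psi(D)$.

The definition of $R_2^{\mathcal X}$ is a convex program with finitely many constraints, and a fine quantizer satisfies them strictly. By Lagrange duality and (10),
$$R_2^{\mathcal X}(D')\le\sup_\nu\left\{\Phi(C\nu)-D'^2|\nu|\right\}=\Psi(D)\quad\text{for }D'^2=CD^2/2.$$
Now (8) and (14) give (4). $\blacksquare$

*Proof of Theorem 2.* Let $d=d(n\mu)$. If $d>2r$, then (13) and Markov's inequality give $\delta_0d\le nD^2/\kappa^2$. In every case $d\le2r+CnD^2$, and (12) gives (5). $\blacksquare$

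## V. Case Studies

### A. A Family Encoded in One Evaluation

We first show that some structural assumption is necessary. Let $\mathcal X=\{0,1,\dots,N\}$, let $W(0)$ be uniform on $[0,1]$, and let $W(j)$ be the $j$th binary digit of $W(0)$. The set $\{0\}$ determines $W$, so $d_I(D)\le1$ at every scale.

The digits are independent fair bits. For $D<1/2$, we therefore have
$$R_1^{\mathcal X}(D)\ge N(\log2-H_2(D)).$$
Each label reveals at most one digit when $\mu$ is uniform on $\{1,\dots,N\}$, so $n_1(D)\ge N(1-2D)$. Neither upper bound in Theorem 1 holds uniformly in $N$.

The set $\{0\}$ is an onto, sufficient interpolation set in the sense of [1]. Thus the upper bound $d_I\log(1/D)$ in [1, Theorem 1] also needs a regularity hypothesis.

### B. Bilinear Classifier

Next, let $\mathcal X=\{1,\dots,N\}^2$ and
$$f((i,j),\theta)=\sum_{l=1}^Kl^{-\alpha}u_{il}v_{jl},\qquad\alpha>\tfrac12,\quad1\le K\le N/4,$$
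where $\theta$ consists of the matrices $\mathbf U=(u_{il})$ and $\mathbf V=(v_{jl})$. The logits range over the matrices of rank $K$, so exact interpolation requires at least $K(2N-K)$ evaluations. In this subsection, constants depend only on $\alpha$ and $\delta$.

By symmetry and concavity, we may take $\nu_D$ uniform. Let $\nu$ be uniform with total weight $n$, and let $\Sigma=\mathrm{diag}(l^{-2\alpha})$. The nonzero eigenvalues of $\Gamma_\nu$ are those of
$$\frac n{N^2}\left(\mathbf I\otimes\mathbf V\Sigma\mathbf V^T+\mathbf U\Sigma\mathbf U^T\otimes\mathbf I\right).$$
The function $L\mapsto\mathrm{tr}\,L(\mathbf I+L)^{-1}$ is monotone, concave, and subadditive. Moreover, $E[\mathbf U^T\mathbf U]=N\mathbf I$, and $\mathbf U^T\mathbf U\succeq N\mathbf I/16$ with probability at least $1-e^{-N/32}$ [23]. It follows that
$$d(\nu)\asymp N\sum_{l\le K}\min\{1,\,nl^{-2\alpha}/N\}.$$
Solving $d(\nu)=D^2n$ and using (14) and (3), we obtain, for $D\le c$ and $1\le p\le2$,
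$$d_I(D)\asymp N\min\left\{K,\,D^{-2/(2\alpha-1)}\right\},\qquad n_p(D)\asymp N\min\left\{KD^{-2},\,D^{-4\alpha/(2\alpha-1)}\right\}.$$
At coarse tolerances, neither quantity depends on the rank. Nguyen and Barbier [24] obtain the same learning-curve exponents, by a cavity calculation, for a different family of networks with power-law weights.

## VI. Conclusion

We have introduced a scale into the interpolation dimension. For polynomial logits with a Gaussian prior, the resulting quantity determines both the Bayes sample complexity and the rate-distortion function, with constants that do not depend on the size of the model.

We have not optimized the dependence of the constants on the degree. Our converse concerns evaluations chosen in advance, and our achievability result gives interpolation in probability. Whether adaptive evaluations do better, and whether the same number of points suffices in mean square, remain open.

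## Appendix A: Proof of Theorem 3

We begin with the counting argument.

**Lemma 2.** *Let $F$ have $r$ polynomial components of degree at most $m$, and let $q\ge0$ satisfy $\int_{\mathbb R^r}q\le1$. If $\vartheta\sim\mathcal N(y,v\mathbf I)$, then*
$$E[J_F(\vartheta)\,q(F(\vartheta))]\le\left(m/\sqrt{2\pi v}\right)^r.\tag{15}$$
*If $F$, $r$, and $q$ are selected by a random variable $\xi$ that may depend on $\theta$, then*
$$E\log[J_F(\theta)\,q(F(\theta))]\le I(\theta;\xi)+E[r]\log m.\tag{16}$$

*Proof.* By shifting and scaling, take $y=0$ and $v=1$. Let $G$ be a standard Gaussian matrix with $r+1$ columns, and consider $\phi(u)=F(Gu)$ on the unit sphere $\mathbb S^r$. By Bézout's theorem, the system $\phi(u)=w$, $|u|^2=1$ has at most $2m^r$ nondegenerate solutions. The area formula gives
$$\int_{\mathbb S^r}q(\phi(u))\,|\det d\phi(u)|\,du\le2m^r.$$
For fixed $u$, the restriction of $G$ to $u^\perp$ is independent of $Gu$. Hence $E[\,|\det d\phi(u)|\mid Gu]=e_rJ_F(Gu)$, where
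$$e_r=2^{r/2}\,\Gamma\!\left(\tfrac{r+1}2\right)/\sqrt\pi$$
is the mean absolute determinant of an $r\times r$ standard Gaussian matrix. Since $|\mathbb S^r|e_r=2(2\pi)^{r/2}$, averaging over $G$ gives (15).

By (15), $m^{-r}J_F\,q(F)$ has mean at most one when $\theta$ and $\xi$ are independent. The Donsker-Varadhan inequality gives (16). $\blacksquare$

For the upper bound, it suffices to treat maps $F(\theta^{(1)},\theta^{(2)})=F_0(\theta^{(1)})+\epsilon\theta^{(2)}$ with $\theta^{(2)}\in\mathbb R^r$. Indeed, independent noise increases entropy, and $E\log J_F$ decreases to $E\log J_{F_0}$ as $\epsilon\to0$. We again write $k$ for the total number of variables.

Extend $F$ to $\mathbb C^k$, and let $J=\det(\nabla F\,\nabla F^*)^{1/2}\ge\epsilon^r$. The fibers $\mathcal V_w=F^{-1}(w)$ are smooth graphs of complex dimension $k-r$. They are translates of one another in the last $r$ coordinates, on which $J$ does not depend. Let $\mathcal H$ be surface measure on a fiber, and let $P(z)$ be the orthogonal projection onto $\ker\nabla F(z)$.

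Let $\beta,\beta'$ be independent Brownian motions in $\mathbb C^k$, independent of $\theta$, whose density at time $t$ is $\varphi_t(z)=(\pi t)^{-k}e^{-|z|^2/t}$. Define
$$dz_t=P(z_t)\,d\beta_t,\quad z_0=\theta,\qquad y_t=z_t+\int_0^t(\mathbf I-P(z_s))\,d\beta_s'.$$
The coefficients are smooth and bounded, so these processes exist for all time. They have three properties.

1. Since $F$ is holomorphic, Itô's formula has no second-order term, and $F(z_t)=F(\theta)$.
2. By Lévy's characterization, $y_t-\theta$ is a Brownian motion with the law of $\beta$, independent of $\theta$.
3. Given $\theta$ and $\beta$, the vector $y_t-z_t$ is a centered, circularly symmetric Gaussian with mean squared norm $rt$.

**Lemma 3.** *We have $E\log J(z_t)\le E\log J(\theta)+r(m-1)\operatorname{arsinh}\sqrt{t/2}$.*

*Proof.* By the Cauchy-Binet formula, $J=|\Pi|$ for a vector $\Pi$ of holomorphic polynomials of degree at most $b=r(m-1)$. Thus $\log J$ is plurisubharmonic, and property 3 gives $E\log J(z_t)\le E\log J(y_t)$.

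Let $g_1,g_2$ be independent real standard Gaussian vectors, and let $g(\omega)=g_1\cos\omega+g_2\sin\omega$. For real $\omega$, this vector has the law of $\theta$. When $\operatorname{Im}\omega=\eta=\operatorname{arsinh}\sqrt{t/2}$, it has the law of $y_t$.

The function $e^{ib\omega}\Pi(g(\omega))$ is a polynomial in $e^{i\omega}$. The mean of its log-norm on $|e^{i\omega}|=e^{-\eta}$ is therefore at most the mean on the unit circle. Taking expectations gives $E\log J(y_t)-b\eta\le E\log J(\theta)$. $\blacksquare$

The next lemma is the comparison of [19], with a short proof in the form we need.

**Lemma 4.** *If $z_t$ starts at $z_0\in\mathcal V_w$, the law of $z_\tau$ is dominated by the measure $(\pi\tau)^r\varphi_\tau(z-z_0)\,\mathcal H(dz)$ on $\mathcal V_w$.*

*Proof.* Let $\psi_s(v)=(\pi s)^{r-k}e^{-|v|^2/s}$. As a function of $a$, the generator of $z_t$ maps $\psi_s(z-a)$ to
$$\left(\frac{|P(a)(z-a)|^2}{s^2}-\frac{k-r}s\right)\psi_s(z-a)\le\partial_s\psi_s(z-a).$$
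For continuous, compactly supported $g\ge0$ on $\mathcal V_w$, put $u(s,a)=\int g(z)\psi_s(z-a)\,\mathcal H(dz)$. Then $u(\tau-t,z_t)$ is a nonnegative local supermartingale on $[0,\tau)$.

The kernel $\psi_s$ is an approximate identity on the smooth manifold $\mathcal V_w$, so this process tends to $g(z_\tau)$ as $t\to\tau$. Fatou's lemma gives $Eg(z_\tau)\le u(\tau,z_0)$. $\blacksquare$

*Proof of Theorem 3.* **Lower bound:** The law of $F(\theta)$ has a density, because $J_F>0$ almost everywhere. Take $q$ to be this density in (15) and apply Jensen's inequality.

**Upper bound:** We first bound $h(F(\theta)\mid y_\tau)$ using the reference function
$$q_y(w)=\int_{\mathcal V_w}J(z)^{-1}\varphi_\tau(z-y)\,\mathcal H(dz).$$
The real Jacobian of $F$ is $J^2$. For every probability density $g$ on $\mathbb R^r$, the coarea formula gives
$$\int_{\mathbb C^r}q_y(w)\,g(\operatorname{Im}w)\,dw=\int_{\mathbb C^k}J(z)\,g(\operatorname{Im}F(z))\,\varphi_\tau(z-y)\,dz.$$
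The real polynomial map $\operatorname{Im}F$ has Gram matrix $\operatorname{Re}(\nabla F\,\nabla F^*)$. Its determinant is at least $J^2$, by concavity of $\log\det$. So (15), with $v=\tau/2$, bounds the right side by $(m/\sqrt{\pi\tau})^r$.

The same bound therefore holds for $\int_{\mathbb R^r}q_y(u+iv)\,du$ for almost every $v$. Since the fibers are translates, $q_y$ is lower semicontinuous, and Fatou's lemma extends the bound to $v=0$:
$$\int_{\mathbb R^r}q_y(w)\,dw\le(m/\sqrt{\pi\tau})^r.\tag{17}$$

Now condition on the processes up to time $\tau$, and apply Lemma 4 from $z_\tau$. With Jensen's inequality, this gives
$$E\log q_{y_\tau}(F(\theta))\ge-r\log(\pi\tau)-E\log J(z_{2\tau})+E\log\frac{\varphi_\tau(z_{2\tau}-y_\tau)}{\varphi_\tau(z_{2\tau}-z_\tau)}.$$
Because $z_t$ is a martingale, the last term equals $-E|y_\tau-z_\tau|^2/\tau=-r$. Write $h_\tau=h(F(\theta)\mid y_\tau)$. Gibbs' inequality, (17), and Lemma 3 yield
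$$h_\tau\le E\log J(\theta)+r\left[(m-1)\operatorname{arsinh}\sqrt\tau+\tfrac12\log(\pi\tau)+1+\log m\right].\tag{18}$$
Given $y_2$, the vector $\theta$ is Gaussian with covariance $\mathbf I/2$. The lower-bound argument, applied conditionally, gives
$$h_2\ge E\log J(\theta)+r\left[\tfrac12\log\pi-\log m\right].\tag{19}$$

It remains to remove the conditioning. The imaginary part of $y_t$ is independent of $(\theta,\operatorname{Re}y_t)$, and the real parts of $y_2$ and $y_6$ have squared correlation $1/2$. Strong data processing gives
$$h(F(\theta))-h_6\le\tfrac12\big(h(F(\theta))-h_2\big),$$
that is, $h(F(\theta))\le2h_6-h_2$. By (18) and (19), the middle expression in (6) is at most
$$r\,[3.26(m-1)+3\log m+2.95]\le5mr.\qquad\blacksquare$$

## Appendix B: Proofs of Propositions 1 and 3

Fix $\nu$ and write $d=d(\nu)$. Let $A(\theta)$ have rows $\sqrt{\nu_x}\,a_x^T$, and define
$$L=AA^T,\qquad\pi_x=\nu_x\ell_x=[L(\mathbf I+L)^{-1}]_{xx},\qquad\bar\pi_x=E[\pi_x].$$
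Thus $\sum_x\bar\pi_x=d$. Points with $\bar\pi_x=0$ play no role and are discarded. We need to know that the scores $\pi_x$ cannot concentrate on rare values of $\theta$.

**Lemma 5.** *If $\gamma(\mathcal A_x)\le\eta$ for every $x$, then*
$$E\sum_x\pi_x\mathbf 1\{\theta\in\mathcal A_x\}\le C_m\eta^{1/4}d.\tag{20}$$
*Consequently,*
$$E\sum_x\pi_x\log^+(\pi_x/\bar\pi_x)\le Cd,\qquad E\sum_x\pi_x|f(x,\theta)|\le Cd.\tag{21}$$

The proof is in Appendix E.

We draw interpolation sets from a determinantal process [25]. Let $L'$ be a function of $\theta$ with $0\preceq L'\preceq L$, and draw $S_0$ according to
$$\Pr(S_0=s\mid\theta)=\frac{\det L'_s}{\det(\mathbf I+L')}.$$
The standard inclusion formula states that $\Pr(s\subset S_0\mid\theta)=\det K'_s$, where $K'=L'(\mathbf I+L')^{-1}$. Operator monotonicity gives $K'_{xx}\le\pi_x$.

**Lemma 6.** *Let $S$ be the intersection of $S_0$ with a set determined by $\theta$. Then $I(\theta;S)\le Cd$, and*
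$$E\Big[\log\det L'_S-\sum_{x\in S}\log\bar\pi_x\Big]\ge-d.\tag{22}$$
*If $L'=L$ and $S=S_0$, the right side can be replaced by $2\Phi(\nu)-d$.*

*Proof.* Comparison with the distribution $s\mapsto\prod_{x\in s}\bar\pi_x/\prod_x(1+\bar\pi_x)$ gives
$$H(S)\le d-E\sum_{x\in S}\log\bar\pi_x.\tag{23}$$
By the inclusion formula, the relation $K'\preceq L'$, and Hadamard's inequality,
$$\Pr(S=s\mid\theta)\le\det K'_s\le\min\Big\{\det L'_s,\ \prod_{x\in s}\pi_x\Big\}.$$
The second bound gives $H(S|\theta)\ge-E\sum_{x\in S}\log\pi_x$. With (23) and (21), it follows that $I(\theta;S)\le Cd$.

The first bound gives $E\log\det L'_S\ge-H(S|\theta)\ge-H(S)$, and hence (22). In the last case, use instead the identity $E\log\det L_S=2\Phi(\nu)-H(S|\theta)$. $\blacksquare$

*Proof of Proposition 1.* Take $L'=L$ and $S=S_0$, independent of $\hat W$ given $\theta$. Then $E|S|=d$ and
$$I(\theta;S,\hat W)\le I(\theta;\hat W)+I(\theta;S)\le I(\theta;\hat W)+Cd.$$
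Let $\lambda_x=\lambda\bar\ell_x^{-1/2}$. Apply (16) with $\xi=(S,\hat W)$, with $F=(f(x,\cdot))_{x\in S}$, and with
$$q(u)=\prod_{x\in S}\frac{\lambda_x\,\sigma'(u_x)}{2\left(1+\lambda_x|\sigma(u_x)-\hat W(x)|\right)^2}.$$
Each factor integrates to at most one. Also, $J_F^2=\det L_S/\prod_{x\in S}\nu_x$ and $\log\sigma'(u)\ge-|u|-\log4$. Lemma 6 and (21) give
$$\Phi(\nu)+d\log\lambda-2E\sum_x\pi_x\log(1+\lambda_x|U(x)|)\le I(\theta;\hat W)+Cd.$$
For $v>0$ we have $\pi_x\log v\le\pi_x\log(\pi_x/\bar\pi_x)-\pi_x+\bar\pi_xv$. By (21), the expectation on the left is therefore at most $Cd+\sum_x\bar\pi_x\lambda_xE|U(x)|$. This is (9). $\blacksquare$

*Proof of Proposition 3.* Suppose (13) fails. By Lusin's theorem, we can make $\hat W$ a continuous function of $T$ by changing it on an event of arbitrarily small probability. We then replace $T$ by $T+\epsilon\zeta$, where $\zeta$ is standard Gaussian. For small $\epsilon$, the new estimate satisfies
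$$\sum_x\bar\pi_x\Pr\left(|U(x)|>2\kappa\bar\ell_x^{1/2}\right)\le2\delta_0d.$$
Append $\zeta$ to $\theta$, which leaves $L$ unchanged. Now $T$ has full rank and a density $p_T$. If $r=0$, we omit this step and all terms involving $T$.

Let $\mathcal A_x$ be the event that $|U(x)|>2\kappa\bar\ell_x^{1/2}$ or $|f(x,\theta)|>B\delta_0^{-1/2}$. Then $\sum_x\bar\pi_x\gamma(\mathcal A_x)\le3\delta_0d$. Separate the points with $\gamma(\mathcal A_x)>\delta_0^{1/2}$, and apply (20) to the others. This gives
$$E\sum_x\pi_x\mathbf 1\{\theta\in\mathcal A_x\}\le\left(3\delta_0^{1/2}+C_m\delta_0^{1/8}\right)d\le d/4,$$
where the last inequality fixes $\delta_0=\delta_0(m)$.

Let $P$ project onto $\ker\nabla T(\theta)$, and take $L'=APA^T$ and $S=\{x\in S_0:\theta\notin\mathcal A_x\}$. The matrix $(\mathbf I+L')^{-1}-(\mathbf I+L)^{-1}$ has rank at most $r$ and norm at most one. Thus $E|S_0|\ge d-r$, and
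$$d/4\le E|S|\le d.$$
Apply (16) with $\xi=S$, with $F=(T,(f(x,\cdot))_{x\in S})$, and with
$$q(t,u)=p_T(t)\prod_{x\in S}\frac{\sigma'(u_x)\,\mathbf 1\{|\sigma(u_x)-\hat W(x;t)|\le2\kappa\bar\ell_x^{1/2}\}}{4\kappa\bar\ell_x^{1/2}}.$$
At the true values, all the indicators equal one. The Schur complement formula gives $J_F^2=J_T^2\det L'_S/\prod_{x\in S}\nu_x$. Lemma 6 therefore yields
$$E|S|\left(\log\frac1{16\kappa}-B\delta_0^{-1/2}\right)\le h(T(\theta))-E\log J_T(\theta)+Cd.$$
By Theorem 3, the right side is at most $Cd$. Since $E|S|\ge d/4$, this is a contradiction when $\kappa=\kappa(m,B)$ is small enough. $\blacksquare$

## Appendix C: Proof of Proposition 2

**Lower bound:** Substitute $2\lambda\bar\ell_x^{1/2}|U(x)|\le\bar\ell_x+\lambda^2U(x)^2$ into (9), and take $\lambda$ to be a large constant. Then $I(\theta;\hat W)+\lambda^2E\|U\|_\nu^2\ge\Phi(\nu)$. Rescaling $\nu$ gives the first inequality in (10).

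For the second, draw $\theta'$ given $\theta$ with density proportional to $\exp(-\|W-W'\|_\nu^2)$ with respect to $\gamma$, and put $\hat W=W'$. The mean divergence of this channel from $\gamma$, plus its distortion, equals $\Lambda_W(\nu)$. The mean divergence is at least $I(\theta;\hat W)$. The third inequality holds because $\sigma$ is 1-Lipschitz.

**Upper bound:** Let $d=d(\nu)$. If $d=0$, then $f$ does not depend on $\theta$ on the support of $\nu$, and there is nothing to prove.

Otherwise, take independent copies $\theta_1,\dots,\theta_N$ and put $r=\lceil2Nd\rceil$. Let $F$ list all the values $\sqrt{\nu_x}f(x,\theta_l)$. Observe $V=r^{-1/2}GF+\zeta$, where $G$ is a standard Gaussian matrix with $r$ rows and $\zeta$ is standard Gaussian noise.

Given $G$, the vector $V$ is a polynomial in $(\theta_1,\dots,\theta_N,\zeta)$. Theorem 3 and the concavity of $\log\det$ give
$$I(\theta_1,\dots,\theta_N;V,G)\le\tfrac12E\log\det\left(\mathbf I+r^{-1}\nabla F^TG^TG\,\nabla F\right)+5mr\le N\Phi(\nu)+5mr.$$
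For the observation $(V,G)$, the affinity in (11) is $(1+u)^{-r/2}$, where $u=|F-F'|^2/(4r)$.

If $2^j\le1+u<2^{j+1}$, then $\log(1+u)\ge j\log2+2^{-j}u-2$. Summing over $j$ and using the independence of the copies, we obtain
$$N\Phi(\nu)+(5m+1)r\ge-E\log\sum_{j\ge0}2^{-jr/2}\exp\Big(-\sum_{l=1}^Ng_j(\theta_l)\Big),$$
where $g_j(\theta)=-\log E'\exp(-2^{-j-3}\|f-f'\|_\nu^2)\ge0$.

Divide by $N$ and let $N\to\infty$. The terms with $j\ge j_1$ sum to at most $4\cdot2^{-j_1r/2}$, so only finitely many terms affect the limit. The law of large numbers and Fatou's lemma show that, for some $j\ge0$,
$$jd\log2+\Lambda_f(2^{-j-3}\nu)\le\Phi(\nu)+12md.\tag{24}$$
The lower bound already proved, together with (7), gives
$$\Lambda_f(2^{-j-3}\nu)\ge\Phi(\nu)-\tfrac d2(j\log2+C).$$
Hence (24) forces $j\le j_0$ for a constant $j_0$. By monotonicity and (7),
$$\Lambda_f(2^{-j_0-3}\nu)\le\Phi(\nu)+12md\le\Phi(e^{24m}\nu).$$
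Rescaling $\nu$ completes the proof. $\blacksquare$

## Appendix D: Proof of Proposition 4

Fix $\mu$. Let $\eta\in(0,1/4)$ be a small constant to be chosen, and put $\epsilon=D/\sqrt\eta$. Until it is chosen, the constants $C$ do not depend on $\eta$.

Suppose first that $\Delta(D)<\eta$. Applying (8) to the weight $\epsilon^{-2}$ at a single point $x$ gives $\Pr(|a_x|\ge\epsilon)\le4\eta$. Moment comparison and the Paley-Zygmund inequality give
$$\Pr\left(|a_x|^2\ge\tfrac12E|a_x|^2\right)\ge9^{-m}/4.$$
For $\eta<9^{-m}/16$, it follows that $\mathrm{Var}f(x,\theta)\le E|a_x|^2\le2\epsilon^2$. By Chebyshev's inequality, the empty set is $(\epsilon\sqrt{2/\delta},\delta)$-sufficient.

Now suppose that $\Delta(D)\ge\eta$, and let $r=\lceil\Delta(D)/\eta\rceil\le2\Delta(D)/\eta$. Draw $X_1,\dots,X_r$ i.i.d. from $\mu$. From the exact evaluations at these points, form
$$V_i=f(X_i,\theta)/\epsilon+\zeta_i$$
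with independent standard Gaussian $\zeta_i$. All densities below are conditional on $X^r$. For a fixed index set $s$, $p(V_s)$ denotes the marginal density of $V_s$.

Let $\hat\nu$ put weight $\epsilon^{-2}$ on each $X_i$, with multiplicity. By (8), $d(\hat\nu)\le2\eta r$. Then (11), (10), and (7) give
$$I(\theta;V\mid X^r)\le E\Lambda_f(\hat\nu/2)\le E\Phi(\hat\nu)+C\eta r.\tag{25}$$

**Compression:** Given $(\theta,X^r)$, draw $S\subset\{1,\dots,r\}$ from the determinantal process with $L_{ij}=a_{X_i}^Ta_{X_j}/\epsilon^2$. Then
$$E|S|\le2\eta r,\qquad H(S)\le rH_2(2\eta),\qquad E\log\det L_S\ge2E\Phi(\hat\nu)-H(S).$$
As a function of $(\theta,\zeta)$, the vector $V_s$ has squared Jacobian $\det(\mathbf I+L_s)\ge\det L_s$. Apply (16) with $\xi=(X^r,S)$ and with $q$ the marginal density of $V_s$. This gives
$$E\Phi(\hat\nu)+E\log p(V_S)\le\tfrac32H(S)+E|S|\log m\le C\sqrt\eta\,r.\tag{26}$$

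Now redraw $S$ from its conditional law given $(X^r,V)$, and draw $\theta'$ from the posterior given $(X^r,V)$. Do so in such a way that $\theta$, $\theta'$, and $S$ are conditionally independent. This preserves (26), $E|S|$, and $H(S)$. Define
$$\imath_s(\theta)=\log\frac{p(V|\theta)}{p(V)}-\log\frac{p(V_s|\theta)}{p(V_s)}.$$
By the Cauchy-Schwarz inequality, $E\sum_{i\in S}\zeta_i^2\le(3rE|S|)^{1/2}$. Thus $-E\log p(V_S|\theta)\le C\sqrt\eta\,r$. Adding (25) and (26) yields
$$E\,\imath_S(\theta)=E\,\imath_S(\theta')\le C\sqrt\eta\,r.\tag{27}$$

**Prediction:** Let
$$b=\sum_x\mu_x\exp\left(-\frac{(f(x,\theta)-f(x,\theta'))^2}{8\epsilon^2}\right)$$
be the affinity of one pair $(X_i,V_i)$. For every fixed $s$,
$$E\left[b^{-(r-|s|)}e^{-\imath_s(\theta)/2-\imath_s(\theta')/2}\right]=1.\tag{28}$$
To see this, multiply the joint density $\gamma(\theta)\gamma(\theta')p(v|\theta)p(v|\theta')/p(v)$ by the exponential. The product is
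$$\frac{\gamma(\theta)\gamma(\theta')p(v_s|\theta)p(v_s|\theta')}{p(v_s)}\prod_{i\notin s}\sqrt{p(v_i|\theta)p(v_i|\theta')}.$$
The first factor is a probability density involving only the indices in $s$. Integrating over each pair $(x_i,v_i)$ with $i\notin s$ contributes a factor $b$, which proves (28).

Weight (28) by $\Pr(S=s)$, sum over $s$, and retain only the term $s=S$ inside the expectation. Jensen's inequality gives
$$E[(r-|S|)\log(1/b)]\le H(S)+E\,\imath_S(\theta)\le C\sqrt\eta\,r.$$
Since $\log(1/b)\ge1-b$ and $0\le1-b\le1$, we obtain $E[1-b]\le C\sqrt\eta$. For a fresh $X\sim\mu$, it follows that
$$\Pr\big(|f(X,\theta)-f(X,\theta')|>\epsilon\big)\le C\sqrt\eta.$$
Choose $\eta<9^{-m}/16$ so that the right side is at most $\delta$.

The estimate $W'$ is computed from the exact evaluations and from randomness independent of $(\theta,X)$. Fixing a favorable value of that randomness, including $X^r$, gives an $(\epsilon,\delta)$-sufficient set with at most $r$ points. $\blacksquare$

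## Appendix E: Proofs of Lemmas

*Proof of Lemma 1.* A maximizer exists because $\Phi$ is continuous and grows at most logarithmically. Since $\partial\Phi/\partial\nu_x=\bar\ell_x/2$, the first claim is the optimality condition.

The function $\Phi(t\nu)$ is convex in $\log t$ and concave in $t$. Both derivatives equal $d(\nu)/2$ at $t=1$, which gives (7).

The function $d$ is monotone and concave in $\nu$, and its partial derivatives satisfy $E[a_x^T(\mathbf I+\Gamma_\nu)^{-2}a_x]\le\bar\ell_x$. Therefore
$$d(\nu)\le d(\nu_D+\nu)\le\Delta(D)+D^2|\nu|.$$
Finally, $\Psi$ is convex in $D^2$, has subgradient $-|\nu_D|/2$, and vanishes for large $D$. Thus $\Psi'(D)=-\Delta(D)/D$ almost everywhere, and integration completes (8). $\blacksquare$

*Proof of Lemma 5.* We may suppose $0<\eta\le1/8$. Put $Q=\lfloor\eta^{-1/3}/2\rfloor$. Choose unit vectors $u_1,\dots,u_Q\in\mathbb R^N$ with $|u_i^Tu_j|\le1/2$ for $i\ne j$. Random signs provide such vectors with $N=O(\log(1/\eta))$. Let $\theta_i=Gu_i$, where $G$ is a $k\times N$ standard Gaussian matrix.

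The polynomials of degree at most $m-1$, restricted to $\{u_1,\dots,u_Q\}$, form a space of dimension $M\le(N+1)^{m-1}$. Choose a set $\mathcal J$ of $M$ indices that maximizes the absolute determinant of a basis of this space. By Cramer's rule,
$$A(\theta_i)=\sum_{j\in\mathcal J}c_{ij}A(\theta_j),\qquad|c_{ij}|\le1,$$
where $\mathcal J$ and the coefficients do not depend on $G$.

Hence $L(\theta_i)\preceq L^\star=M\sum_{j\in\mathcal J}L(\theta_j)$ for every $i$. Operator monotonicity, followed by subadditivity of $L\mapsto\mathrm{tr}\,L(\mathbf I+L)^{-1}$, gives
$$E\sum_x\max_i\pi_x(\theta_i)\le E\,\mathrm{tr}\,L^\star(\mathbf I+L^\star)^{-1}\le M^2d.\tag{29}$$

If $\gamma(\mathcal B)\le\eta$, then hypercontractivity and inclusion-exclusion give
$$\Pr(\theta_i\in\mathcal B\text{ for some }i)\ge Q\gamma(\mathcal B)-Q^2\gamma(\mathcal B)^{4/3}\ge Q\gamma(\mathcal B)/2.$$
Apply this to $\mathcal B=\mathcal A_x\cap\{\pi_x>t\}$, integrate over $t$, and sum over $x$. By (29), the left side of (20) is at most $2M^2d/Q\le C_m\eta^{1/4}d$.

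For (21), note that $\Pr(\pi_x>e^t\bar\pi_x)\le e^{-t}$ and, by moment comparison, $\Pr(|f(x,\theta)|>t)\le C_m(B/t)^8$. Apply (20) to these events and integrate over $t$, using the trivial bound $d$ for $t\le1$. $\blacksquare$
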